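# Critical points of continuous functions: a topological formula for the weak slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe and Lewis characterized topologically the points of zero weak slope of a piecewise affine function of two variables, and the Morse critical points of a definable function of two variables. We characterize both kinds of critical point for every continuous function on $\mathbf R^n$. The main result is quantitative: the weak slope equals the distance from zero to a subdifferential defined through the local contractibility of level sets of smooth perturbations of the function. Consequently the weak slope, when finite, is the norm of the smallest linear perturbation making the point critical. For piecewise affine functions the formula involves only finitely many simplicial complexes. For continuous definable functions the weak slope is definable, and if $n\le4$ it is unchanged when the function changes sign. This symmetry fails for every $n\ge5$.

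**Keywords:** weak slope; nonsmooth critical point; subdifferential; lower link; o-minimal structure

**AMS Subject Classifications:** 49J52; 58E05

## 1. Metric and topological critical points

Unless another domain is specified, $f:\mathbf R^n\to\mathbf R$ is continuous. We write $B_r(x)$ and $U_r(x)$ for closed and open Euclidean balls, and $[f<c]$ for the set where $f<c$. A set $X$ is *contractible in* $Y\supset X$ if it is nonempty and its inclusion in $Y$ is homotopic to a constant. In particular, the empty set is not contractible.

The following notions come from Degiovanni–Marzocchi [5], Katriel [12] and Ioffe–Schwartzman [9]. We use the terminology of [8], omitting the words 'from below'.

**Definition 1.1** Let $f$ be continuous on a set $X\subset\mathbf R^N$. A point $x\in X$ is *Morse regular* if there are $\delta,\sigma>0$ and a continuous map $\phi:(X\cap B_\delta(x))\times[0,\delta]\to X$ with
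$$\phi(u,0)=u,\qquad f(\phi(u,t))\le f(u)-\sigma t .$$
It is *deformationally regular* if we can also arrange that $\|\phi(u,t)-u\|\le t$. The supremum of the numbers $\sigma$ possible under this extra condition is the *weak slope* $|df|(x)$, taken to be zero if there are none. In either sense, *critical* means not regular.

Several facts follow directly. Morse regularity is invariant under homeomorphisms. The weak slope is lower semicontinuous. It is unchanged by adding variables on which $f$ does not depend: in one direction take the product of a deformation with the identity, and in the other restrict to a slice and project. Finally, for a $C^1$ function $g$, using the same deformation for $f+g$ as for $f$ gives
$$|d(f+g)|(x)\ge |df|(x)-\|\nabla g(x)\|. \tag{1}$$

Ioffe and Lewis [8, Theorems 4.1 and 4.2] studied the following condition at a point $x$ of the plane: locally, the sets $[f<f(x)]$ and $[f>f(x)]$ are nonempty and path-connected, and their closures cover a neighbourhood of $x$. They showed that it characterizes deformational regularity when $f$ is piecewise affine, and Morse regularity when $f$ is definable. In three variables it no longer suffices.

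**Example 1.2** (the planar condition $\not\Rightarrow$ Morse regular) For $f(y_1,y_2,z)=\min\{z,|y_1|+|y_2|\}$, the set $[f<0]$ is an open half-space, and $[f>0]$ is the opposite half-space with a ray removed. So the planar condition holds at the origin. But the ray consists of local minimizers, so the origin is Morse critical.

We must therefore examine nearby points. We must also examine perturbations of $f$, since $t$ and $t^3$ have the same level sets but different weak slopes at zero.

**Definition 1.3** A point $u$ is *nonsingular* for a continuous function $h$ if every neighbourhood $U$ of $u$ contains a neighbourhood $V$ of $u$ such that $V\cap[h<h(u)]$ is contractible in $U\cap[h<h(u)]$. Otherwise $u$ is *singular*.

The *homotopical subdifferential* $\partial^\pi f(x)$ consists of all limits $\lim_k\nabla g_k(u_k)$, where $u_k\to x$, each $g_k$ is $C^1$, and $u_k$ is singular for $f-g_k$.

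Singularity is a topological property of one level set at one point. It involves no rate of descent and no uniformity. Nevertheless our main result, Theorem 4.1, states that for every continuous function on $\mathbf R^n$,
$$|df|(x)=\operatorname{dist}\big(0,\partial^\pi f(x)\big).$$
Theorem 4.3 characterizes Morse regularity for the same class of functions, with a simpler criterion in the definable case. Theorem 4.4 makes the formula combinatorial for piecewise affine functions.

Definition 1.3 is modelled on Vichery's homological subdifferential [15, Definition 3.6 and Proposition 3.7], which he credits in part to an idea of Viterbo and which rests on the microsupport of Kashiwara and Schapira [11]. We replace cohomology by homotopy. Example 4.7 shows that the formula would be false without this change. Campa and Degiovanni [2] introduced a convex subdifferential whose distance from zero is a lower bound for the weak slope.

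Lower links, which appear in our criteria for definable and piecewise affine functions, are standard in piecewise linear Morse theory [1,7]. Grunert, Kühnel and Rote [7] compare homological regularity with the existence of a linearizing chart, and find a change of behaviour between dimensions four and five like the one in Theorem 4.5. Jost and Zhang [10] identify the metric, Morse and piecewise linear critical points of a particular class of functions, the Lovász extensions of injective discrete Morse functions.

Two of our techniques have classical sources. The continuity argument in Theorem 3.1 is a homotopical counterpart of the non-characteristic deformation lemma [11, Proposition 2.7.2]. The inductions over skeleta are in the tradition of Michael's finite-dimensional selection theorem [14].

## 2. Contractible level sets

We consider the following uniform condition at a point $x$.

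> **(U)** There is $\rho>0$ such that $B_\rho(x)$ contains no local minimizer of $f$, and such that for each $\epsilon>0$ some $\delta\in(0,\epsilon]$ has this property: for all $u\in B_\rho(x)$ and $c\in\mathbf R$, the set $U_\delta(u)\cap[f<c]$ is empty or contractible in $U_\epsilon(u)\cap[f<c]$.

**Lemma 2.1** (regular points are nonsingular) *If $x$ is Morse regular, then* (U) *holds. In particular, all points near $x$ are nonsingular.*

*Proof* Take $\phi$ and $\sigma$ as in Definition 1.1, with domain $B_{2\rho}(x)\times[0,2\rho]$. Clearly $B_\rho(x)$ contains no local minimizer. Given $\epsilon$, fix $t\in(0,2\rho]$ such that $\|\phi(v,s)-v\|<\epsilon/2$ whenever $s\le t$. Choose $\delta<\min\{\rho,\epsilon/2\}$ so that $f$ oscillates by less than $\sigma t$ on each ball $V=U_\delta(u)$ with $u\in B_\rho(x)$.

If $V$ meets $[f<c]$, then $\phi(\cdot,t)$ maps all of $V$ into $U_\epsilon(u)\cap[f<c]$. Within the latter set, $\phi$ deforms the inclusion of $V\cap[f<c]$ to the restriction of $\phi(\cdot,t)$. This restriction is null-homotopic because $V$ is convex. ■

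The next lemma is our only use of nonsingularity in the proof of the slope formula. Here $D^k$ is the closed unit $k$-disc and $S^{k-1}$ is its boundary, with $S^{-1}=\emptyset$.

**Lemma 2.2** (pushing discs below a level) *Let $h:\mathbf R^n\to\mathbf R$ be continuous and put $O=[h<c]$. Let $Z\subset h^{-1}(c)$ be a compact set of nonsingular points, let $A\supset Z$ be open, and let $k\ge0$. Then there is an open set $N\supset Z$ such that every continuous map $\gamma:D^k\to A\cap(O\cup N)$ with $\gamma(S^{k-1})\subset O$ is homotopic in $A$, relative to $S^{k-1}$, to a map into $O$.*

*Proof* If $Z$ is empty, take $N=\emptyset$. Otherwise, we first note that for each $\epsilon>0$ there is $\delta>0$ such that $O\cap U_\delta(z)$ is contractible in $O\cap U_\epsilon(z)$ for all $z\in Z$. Indeed, $Z$ lies in the closure of $O$, and we can cover $Z$ by finitely many balls $U_{\delta_i}(z_i)$, with $z_i\in Z$ and $\delta_i\le\epsilon/4$, such that $O\cap U_{2\delta_i}(z_i)$ is contractible in $O\cap U_{\epsilon/2}(z_i)$. Then $\delta=\min_i\delta_i$ works.

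Choose $\epsilon_k>0$ with $U_{\epsilon_k}(z)\subset A$ for all $z\in Z$. Then choose positive numbers $\epsilon_{k-1},\dots,\epsilon_0$ in turn, with $3\epsilon_{j-1}\le\epsilon_j$, so that $O\cap U_{3\epsilon_{j-1}}(z)$ is contractible in $O\cap U_{\epsilon_j}(z)$ for all $z\in Z$. Let $N$ be the open $\epsilon_0/2$-neighbourhood of $Z$.

Given $\gamma$, triangulate $D^k$ so that the image of each simplex has diameter less than $\epsilon_0/2$. Call a simplex *good* if its image lies in $O$, and *bad* otherwise. The good simplices form a subcomplex containing $S^{k-1}$. For each bad simplex $\Delta$, choose $z_\Delta\in Z$ with $\gamma(\Delta)\subset U_{\epsilon_0}(z_\Delta)$.

Set $\gamma'=\gamma$ on good simplices. We define $\gamma'$ on bad $j$-simplices, by induction on $j$, so that
$$\gamma'(\Delta)\subset O\cap U_{\epsilon_j}(z_\Delta).$$
For $j=0$, choose any point of this nonempty set. For $j\ge1$, any bad face $\Delta'$ of $\Delta$ satisfies $\|z_{\Delta'}-z_\Delta\|<2\epsilon_0$. Hence $\gamma'(\partial\Delta)\subset O\cap U_{3\epsilon_{j-1}}(z_\Delta)$, and the required extension exists.

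The linear homotopy from $\gamma$ to $\gamma'$ is stationary on good simplices. On a bad simplex $\Delta$ it stays in $U_{\epsilon_k}(z_\Delta)\subset A$. ■

'Definable' refers to a fixed o-minimal structure on the real field [4,6], for example the semi-algebraic sets. We use Hardt's triviality theorem: the target of a continuous definable map has a finite definable partition over each member of which the map is topologically a product, compatibly with finitely many given definable subsets of the domain.

Let $f$ be definable, and apply this theorem to $\|\cdot-u\|$. For small $r_0$ we obtain a homeomorphism of $U_{r_0}(u)\setminus\{u\}$ onto $S^{n-1}\times(0,r_0)$ whose second component is the distance to $u$, and which carries the sets where $f-f(u)$ is negative, zero and positive onto products. Thus the topological type of the *lower link*
$$L_f(u)=\{v:\ \|v-u\|=r,\ f(v)<f(u)\}$$
is independent of small $r>0$.

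**Lemma 2.3** (lower links) *If $f$ is definable, then $u$ is nonsingular if and only if $L_f(u)$ is contractible.*

*Proof* For small $r$ the sets $U_r(u)\cap[f<f(u)]$ have the homotopy type of $L_f(u)$, and the inclusions between them are homotopy equivalences. ■

## 3. Building deformations

We need only a finite-dimensional family of test functions. For $w\in\mathbf R^n$, $a\ge0$ and $b>0$, writing $\xi=\|v-w\|$, set
$$q_{w,a,b}(v)=\begin{cases}a+b/2&\text{if }\xi\le a,\\ a+b/2+(\xi-a)^2/(2b)&\text{if }a\le\xi\le a+b,\\ \xi&\text{if }\xi\ge a+b.\end{cases}$$
Call this family $\mathcal Q$. Each member is $C^1$, with gradient of norm at most one. The expression is jointly continuous and semi-algebraic, is nondecreasing in $a$, and satisfies
$$\max\{\xi,a\}\le q_{w,a,b}(v)\le\max\{\xi,a\}+b/2. \tag{2}$$

A pair $(A,T)$ with $T\subset A$ is *compressible* if, for every $k\ge0$, every continuous map $(D^k,S^{k-1})\to(A,T)$ is homotopic in $A$, relative to $S^{k-1}$, to a map into $T$.

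**Theorem 3.1** (lower bounds for the weak slope) *Let $f:\mathbf R^n\to\mathbf R$ be continuous, let $\Omega\subset\mathbf R^n$ be open, and let $\sigma>0$. The following are equivalent.*

(a) *$|df|\ge\sigma$ throughout $\Omega$.*

(b) *For all $\tau\in(0,\sigma)$ and $q\in\mathcal Q$, every point of $\Omega$ is nonsingular for $f+\tau q$.*

(c) *Whenever $\tau\in(0,\sigma)$, $B_r(w)\subset\Omega$, $0<a<r$ and $c\in\mathbf R$, the sets*
$$A=\{v\in U_r(w): f(v)+\tau\|v-w\|<c\},\qquad T=\{v\in A: f(v)+\tau a<c\}$$
*form a compressible pair.*

*Proof* (a) ⇒ (b). This follows from (1) and Lemma 2.1.

(b) ⇒ (c). Consider $\gamma:(D^k,S^{k-1})\to(A,T)$. By compactness and (2), we can choose $c'<c$ and $b\in(0,r-a)$ so that the functions
$$h_s=f+\tau q_{w,s,b}\qquad(0\le s\le a)$$
satisfy $h_0\circ\gamma<c'$ on $D^k$ and $h_a\circ\gamma<c'$ on $S^{k-1}$. These functions are nondecreasing in $s$, and they all agree outside the ball $B=B_{a+b}(w)$.

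Let $I$ be the set of $s\in[0,a]$ such that $\gamma$ is homotopic in $A$, relative to $S^{k-1}$, to a map into $[h_s<c']$. Then $I$ is an interval containing zero. It is open in $[0,a]$ because $D^k$ is compact, so $s=\sup I$ is positive. We show that $s\in I$.

The compact set $Z=B\cap h_s^{-1}(c')$ lies in $A$, by (2) and the inequality $c'<c$. By (b), its points are nonsingular for $h_s$. Let $N$ be given by Lemma 2.2 for $O=[h_s<c']$. As $s'\uparrow s$, the compact sets
$$E_{s'}=\{v\in B:\ h_{s'}(v)\le c'\le h_s(v)\}$$
decrease to $Z$. Hence $E_{s'}\subset N$ for some $s'\in[0,s)$.

Since $s'\in I$, we can deform $\gamma$ into $A\cap[h_{s'}<c']$. A point of this set outside $O$ satisfies $h_{s'}<c'\le h_s$. It therefore lies in $B$, and so in $E_{s'}\subset N$. Also $\gamma(S^{k-1})\subset[h_a<c']\subset O$. Lemma 2.2 now gives $s\in I$.

Thus $I=[0,a]$. Since $A\cap[h_a<c']\subset T$ by (2), the pair is compressible.

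(c) ⇒ (a). Fix $x\in\Omega$, $\tau\in(0,\sigma)$, and $\delta>0$ with $B_{3\delta}(x)\subset\Omega$. Fix $\epsilon>0$ so small that $\mu=(2n+3)\epsilon<\min\{1,\tau\}$. For $z=(u,t)$ in $P=U_\delta(x)\times(0,\delta)$ and $\lambda>0$, define
$$\begin{aligned}A(z,\lambda)&=\{v:\ \|v-u\|<(1+\lambda)t,\ \ f(v)+\tau\|v-u\|<f(u)+\lambda t\},\\ T(z,\lambda)&=\{v\in A(z,\lambda):\ f(v)+\tau t<f(u)+\lambda t\}.\end{aligned}$$
These sets increase with $\lambda$, and $u\in A(z,\lambda)$. By (c) they form a compressible pair when $\lambda\le1$.

An open subset of Euclidean space has a locally finite triangulation subordinate to any given open cover. We can therefore triangulate $P$ so that any two points $z=(u,t)$ and $z'=(u',t')$ of one simplex satisfy
$$(1+\tau)\|u-u'\|+(2+\tau)|t-t'|+|f(u)-f(u')|\le\epsilon t'.$$
For such points and $\lambda\le1$, the triangle inequality gives
$$A(z,\lambda)\subset A(z',\lambda+\epsilon),\qquad T(z,\lambda)\subset T(z',\lambda+\epsilon). \tag{3}$$

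The sets $T(z,\lambda)$ need not be connected, so we select paths ending in them rather than points. Precisely, we construct a continuous map $\Phi:P\times[0,1]\to\mathbf R^n$ such that, for $z=(u,t)$ in the $j$-skeleton and all $s\in[0,1]$,
$$\Phi(z,0)=u,\qquad \Phi(z,s)\in A(z,(2j+1)\epsilon),\qquad \Phi(z,1)\in T(z,(2j+1)\epsilon). \tag{4}$$
At a vertex, compressibility with $k=0$ supplies the path.

Let $\Delta$ be a $j$-simplex with $j\ge1$, and suppose $\Phi$ is defined over $\partial\Delta$. Fix $z_\Delta\in\Delta$. Together with the rule $\Phi(z,0)=u$, we have a map on
$$J=(\Delta\times\{0\})\cup(\partial\Delta\times[0,1]),$$
which is a $j$-disc with boundary $\partial\Delta\times\{1\}$. By (3) and (4), it sends $J$ into $A(z_\Delta,2j\epsilon)$ and the boundary of $J$ into $T(z_\Delta,2j\epsilon)$.

The discs $J$ and $\Delta\times\{1\}$ are the two hemispheres of the boundary of the ball $\Delta\times[0,1]$. So compressibility extends $\Phi$ to a map $\Delta\times[0,1]\to A(z_\Delta,2j\epsilon)$ sending $\Delta\times\{1\}$ into $T(z_\Delta,2j\epsilon)$. A second use of (3) gives (4) on $\Delta$. The induction ends at $j=n+1$, and $\Phi$ is continuous by local finiteness.

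Put $\psi(u,t)=\Phi((u,t),1)$ for $t>0$, and $\psi(u,0)=u$. Then
$$\|\psi(u,t)-u\|\le(1+\mu)t,\qquad f(\psi(u,t))\le f(u)-(\tau-\mu)t.$$
The first inequality gives continuity at $t=0$. Rescaling time shows that $|df|(x)\ge(\tau-\mu)/(1+\mu)$. Now let $\epsilon\downarrow0$ and $\tau\uparrow\sigma$. ■

For piecewise affine functions, homogeneity lets us dispense with test functions. We work on general polyhedra, since these arise when definable functions are triangulated.

**Lemma 3.2** (the apex of a cone) *Let $C\subset\mathbf R^N$ be a finite union of convex polyhedral cones, and let $h:C\to\mathbf R$ be linear on each of them. If $[h<0]$ is contractible and every nonzero point of $C$ is deformationally regular, then zero is deformationally regular.*

*Proof* We first patch local deformations, as in [3]. Cover the set $C_1$ of unit vectors of $C$ by balls $U_{\delta_i/3}(w_i)$, $1\le i\le m$, where $\phi_i,\delta_i,\sigma_i$ witness deformational regularity at $w_i$. Take continuous functions $\theta_i:C\to[0,1]$ equal to one on $B_{2\delta_i/3}(w_i)$ and to zero outside $U_{\delta_i}(w_i)$. Put $\delta=\min_i\delta_i/3$ and $\sigma=\min_i\sigma_i/m$.

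For $0\le t\le\delta$, let $\psi(\cdot,t)$ be the composition of the $m$ maps $w\mapsto\phi_i(w,\theta_i(w)t/m)$, each extended by the identity. The total displacement is at most $t$, and no factor increases $h$. If we start in $C_1$, some factor acts with $\theta_i=1$. Hence $h(\psi(w,t))\le h(w)-\sigma t$ for $w\in C_1$.

Let $Q=[-1,1]^N$. For $w\in C\setminus\operatorname{int}Q$, define $R(w)=\|w\|\,\psi(w/\|w\|,\delta/\|w\|)$. Then
$$\|R(w)-w\|\le\delta,\qquad h(R(w))\le h(w)-\sigma\delta. \tag{5}$$
A map from a subpolyhedron of a compact polyhedron into a contractible space always extends. Since $R$ maps $[h\le0]\cap\partial Q$ into $[h<0]$, we can extend it over $[h\le0]\cap Q$ with values in $[h<0]$. We then extend it over $C\cap Q$ with values in $C$.

For each $w\in C$, some $\lambda>0$ satisfies
$$\lambda\, h(R(w))<h(w).$$
Indeed, large $\lambda$ works if $h(w)\le0$, small $\lambda$ works if $h(w)>0$, and $\lambda=1$ works outside $Q$. The condition is open in $w$ and convex in $\lambda$. A finite partition of unity therefore gives a continuous positive solution $\lambda(w)$ equal to one outside a bounded set.

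The map $G(w)=\lambda(w)R(w)$ sends $C$ into $C$ and satisfies $h\circ G<h$. By (5) and compactness, there are $\alpha,\beta>0$ with $h(G(w))\le h(w)-\alpha$ and $\|G(w)-w\|\le\beta$ throughout $C$. Define
$$\phi(w,t)=(t/\beta)\,G(\beta w/t)\quad(t>0),\qquad \phi(w,0)=w.$$
Then $\|\phi(w,t)-w\|\le t$, so $\phi$ is continuous, and $h(\phi(w,t))\le h(w)-\alpha t/\beta$. ■

**Proposition 3.3** (functions on polyhedra) *Let $K$ be a finite simplicial complex in $\mathbf R^N$, let $f:|K|\to\mathbf R$ be affine on each simplex, and let $x\in|K|$. Each of the following statements implies the next.*

(i) *All points $u$ near $x$ with $f(u)=f(x)$ are nonsingular.*

(ii) *For every simplex $S\ni x$ on which $f$ is constant, the subcomplex $\operatorname{lk}^-S$ of the link of $S$ spanned by the vertices where $f<f(x)$ is contractible.*

(iii) *The point $x$ is deformationally regular.*

*Proof* Let $u$ lie in the relative interior of a simplex $S\ni x$, and let $E$ be the linear subspace parallel to $S$. Near $u$, the set $|K|$ coincides with $u+(E\oplus C)$. Here $C\subset E^\perp$ is the cone over the link $\operatorname{lk}S$ obtained by projecting $|\operatorname{lk}S|-u$ orthogonally, and $C=\{0\}$ if the link is empty. Moreover
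$$f(u+e+w)=f(u)+\ell(e)+h(w)\qquad(e\in E,\ w\in C\text{ small}),$$
with $\ell$ linear and $h$ linear on each cone of $C$. The data $C,\ell,h$ depend only on $S$. If $\ell\ne0$, translation in a suitable direction of $E$ shows that $u$ is deformationally regular.

If $\ell=0$, then $[h<0]$ is homeomorphic to
$$(0,\infty)\times\{y\in|\operatorname{lk}S|:\ f(y)<f(x)\}.$$
The second factor deformation retracts onto $\operatorname{lk}^-S$: shrink the barycentric coordinates of the other vertices to zero and renormalize. So $[h<0]$ has the homotopy type of $\operatorname{lk}^-S$.

(i) ⇒ (ii). Suppose $\ell=0$ and take $u$ near $x$. The intersection of the cone $E\oplus[h<0]$ with any open ball about zero includes into that cone as a homotopy equivalence. Nonsingularity of $u$ therefore makes the cone, and hence $\operatorname{lk}^-S$, contractible.

(ii) ⇒ (iii). We show by downward induction on $\dim S$ that all relative interior points $u$ of simplices $S\ni x$ are deformationally regular. We may assume $\ell=0$. For small nonzero $w\in C$, the point $u+w$ lies in the relative interior of a simplex properly containing $S$, so it is deformationally regular. Discarding the variable $e$ and using homogeneity, we see that every nonzero point of $C$ is deformationally regular for $h$. Lemma 3.2 completes the induction. ■

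## 4. Main theorems

**Theorem 4.1** (the weak slope of a continuous function) *Let $f:\mathbf R^n\to\mathbf R$ be continuous and let $x\in\mathbf R^n$. Then*
$$|df|(x)=\min\{\|p\|:\ p\in\partial^\pi f(x)\},$$
*where $\min\emptyset=+\infty$. In particular, $x$ is deformationally critical if and only if $0\in\partial^\pi f(x)$. Furthermore,*
$$\partial^\pi f(x)=\{p:\ x\text{ is deformationally critical for }f-\langle p,\cdot\rangle\}. \tag{6}$$

*Proof* If $g$ is $C^1$ and $u$ is singular for $f-g$, then $|d(f-g)|(u)=0$ by Lemma 2.1. So $|df|(u)\le\|\nabla g(u)\|$ by (1). Lower semicontinuity gives $|df|(x)\le\|p\|$ for every $p\in\partial^\pi f(x)$.

Conversely, suppose $s=|df|(x)$ is finite. Condition (a) of Theorem 3.1 fails for $\Omega=U_{1/k}(x)$ and $\sigma=s+1/k$. Hence there are $u_k\in U_{1/k}(x)$, $\tau_k\in(0,s+1/k)$ and $q_k\in\mathcal Q$ such that $u_k$ is singular for $f+\tau_kq_k$. Any cluster point of the bounded sequence $-\tau_k\nabla q_k(u_k)$ belongs to $\partial^\pi f(x)$ and has norm at most $s$.

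Finally, (6) follows because subtracting $\langle p,\cdot\rangle$ from $f$ translates $\partial^\pi f(x)$ by $-p$. ■

Thus a finite weak slope is exactly the size of the smallest linear perturbation that destroys deformational regularity. Theorem 3.1 also yields a stability property, whose homological analogue is [15, Proposition 4.4]. No equicontinuity of the deformations is needed, and no common lower bound on the sizes of their domains.

**Corollary 4.2** (uniform limits) *Suppose continuous functions $f_k:\mathbf R^n\to\mathbf R$ converge locally uniformly to $f$, and $|df_k|\ge\sigma>0$ on an open set $\Omega$ for all $k$. Then $|df|\ge\sigma$ on $\Omega$.*

*Proof* We verify condition (c) of Theorem 3.1 for $f$. By compactness, a map of a disc into the pair for $f$ at level $c$ maps into the pair at level $c-2\eta$ for some $\eta>0$. Choose $k$ with $|f_k-f|<\eta$ on $B_r(w)$. The pair for $f_k$ at level $c-\eta$ is compressible and lies between these two pairs, so it supplies the homotopy. ■

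We turn to Morse regularity.

**Theorem 4.3** (Morse regular points) *Let $f:\mathbf R^n\to\mathbf R$ be continuous.*

(i) *A point $x$ is Morse regular if and only if* (U) *holds at $x$.*

(ii) *If $f$ is definable, then $x$ is Morse regular if and only if $L_f(u)$ is contractible for all $u$ near $x$ with $f(u)=f(x)$.*

*Proof* Both conditions are necessary, by Lemmas 2.1 and 2.3.

(i) Assume (U). Since $B_\rho(x)$ is compact and contains no local minimizer, the function
$$\eta(t)=\frac t3\,\min_{u\in B_\rho(x)}\Big(f(u)-\min_{B_t(u)}f\Big)\qquad(0\le t\le1)$$
is continuous and strictly increasing, with $\eta(0)=0$.

For $r>0$, let $\omega(r)\in(0,\infty]$ be $r$ plus the infimum of those $\epsilon\ge r$ for which $\delta=r$ has the property in (U), and put $\omega(\infty)=\infty$. Then $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\downarrow0$. Whenever $\omega(r)$ is finite, the property holds with $\delta=r$ and $\epsilon=\omega(r)$. Define
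$$d_0(t)=t,\qquad d_j(t)=\omega\big(d_{j-1}(4t)+4t\big)+t.$$
These quantities are nondecreasing in $j$ and $t$, and each tends to zero with $t$. Choose $t_0\in(0,1]$ with $d_{n+1}(t_0)<\infty$.

Take a locally finite triangulation of $P=U_\rho(x)\times(0,t_0)$ such that any two points $(u,t)$ and $(u',t')$ of one simplex satisfy
$$t'\le2t,\qquad\|u-u'\|\le t,\qquad f(u')-2\eta(t')\le f(u)-\eta(t).$$
For a simplex $\Delta$, let $c_\Delta$ be the maximum of $f(u)-2\eta(t)$ over its vertices. We construct a continuous map $\psi:P\to\mathbf R^n$ such that, on each $j$-simplex $\Delta$,
$$f(\psi(u,t))<c_\Delta,\qquad\|\psi(u,t)-u\|\le d_j(t).$$

At a vertex $(u,t)$, choose a minimizer of $f$ on $B_t(u)$. For $j\ge1$, fix $(u',t')\in\Delta$ and put $r=d_{j-1}(2t')+2t'$. By induction, $\psi(\partial\Delta)\subset U_r(u')\cap[f<c_\Delta]$. Every $(u,t)\in\Delta$ satisfies $\omega(r)+t\le d_j(t)<\infty$. So $\psi$ extends over $\Delta$ with values in $U_{\omega(r)}(u')\cap[f<c_\Delta]$, and both inequalities hold.

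Setting $\psi(u,0)=u$ extends $\psi$ continuously, and $f(\psi(u,t))\le f(u)-\eta(t)$. Hence $\phi(u,s)=\psi(u,\eta^{-1}(s))$ shows that $x$ is Morse regular.

(ii) By the triangulation theorem for continuous definable functions on compact sets [4, Theorem 4.5], there are a finite simplicial complex $K$ and a homeomorphism $\Psi:|K|\to B_1(x)$ such that $f\circ\Psi$ is affine on each simplex. This reduction is also used in [8]. Nonsingularity is invariant under homeomorphisms, so Lemma 2.3 and Proposition 3.3 show that $\Psi^{-1}(x)$ is Morse regular for $f\circ\Psi$. Hence $x$ is Morse regular for $f$. ■

Now let $f$ be piecewise affine. Triangulate a neighbourhood of $x$ as a cone with apex $x$ over a finite complex $\Sigma$, so that $f$ is affine on each simplex. Given $p\in\mathbf R^n$, assign to each vertex $v$ of $\Sigma$ the number
$$s_p(v)=f(v)-f(x)-\langle p,v-x\rangle.$$
Call a simplex $F$ of $\Sigma$ *$p$-flat* if $s_p$ vanishes at all its vertices. We include the empty simplex, whose link is $\Sigma$. Let $\Sigma_p(F)$ be the subcomplex of the link of $F$ in $\Sigma$ spanned by the vertices where $s_p<0$.

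**Theorem 4.4** (piecewise affine functions on $\mathbf R^n$) *For a continuous piecewise affine function $f$, the following are equivalent:*

(i) *$x$ is deformationally regular;*

(ii) *$x$ is Morse regular;*

(iii) *$\Sigma_0(F)$ is contractible for every $0$-flat simplex $F$.*

*Moreover,*
$$|df|(x)=\min\{\|p\|:\ \Sigma_p(F)\text{ is not contractible for some $p$-flat }F\},$$
*and the vectors $p$ admitted on the right form the set $\partial^\pi f(x)$.*

*Proof* The simplices containing $x$ on which $f$ is constant are the joins $S$ of $x$ with $0$-flat simplices $F$, and $\operatorname{lk}^-S=\Sigma_0(F)$. The equivalences therefore follow from Lemma 2.1 and Proposition 3.3. For the rest, apply them to $f-\langle p,\cdot\rangle$ and use Theorem 4.1. ■

The condition on $p$ depends only on the signs of the numbers $s_p(v)$, so $\partial^\pi f(x)$ is a union of cells of a finite hyperplane arrangement.

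When $n=2$, the complex $\Sigma$ is a cycle. Condition (iii) then says that the negative vertices span a nonempty path, no edge is flat, and each flat vertex has exactly one negative neighbour. This is the criterion of [8, Theorem 4.1].

The formula gives more even in the plane. For the function $|z-|y||-y$, discussed in [2] and [8, Example 1.7], take $\Sigma$ with vertices $(\pm1,1)$ and $(0,\pm1)$. Inspecting signs gives $\partial^\pi f(0)=\{p:|p_1+1|\le|p_2|\le1\}$, so the weak slope at the origin is $1/\sqrt2$.

Triangulating a definable function does not preserve its weak slope. Theorem 3.1 nevertheless gives access to that slope.

**Theorem 4.5** (slopes of definable functions) *Let $f:\mathbf R^n\to\mathbf R$ be continuous and definable.*

(i) *The function $|df|:\mathbf R^n\to[0,\infty]$ and the graph of $\partial^\pi f$ are definable.*

(ii) *If $n\le4$, then $|d(-f)|=|df|$.*

*Proof* (i) Put $h=f-\langle p,\cdot\rangle+\tau q_{w,a,b}$. The sets $\{v:\|v-u\|=r,\ h(v)<h(u)\}$ form a definable family with parameters $(p,\tau,w,a,b,u,r)$. By Hardt's theorem, their topological type is constant on each member of a finite definable partition of the parameter space. Contractibility is therefore a definable condition on the parameters. By Lemma 2.3, so is nonsingularity of $u$ for $h$.

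For $s\ge0$, lower semicontinuity and Theorem 3.1 show that $|d(f-\langle p,\cdot\rangle)|(x)>s$ exactly when condition (b) holds for $f-\langle p,\cdot\rangle$, for some $\sigma>s$ and some open ball $\Omega$ about $x$. This is a definable condition on $(x,p,s)$. Together with (6), it proves (i).

(ii) By adding variables, we may assume $n=4$. We claim that if $u$ is Morse regular for a continuous definable function $h$, then $u$ is nonsingular for $-h$.

Assume $h(u)=0$. Let $S$ be the sphere of small radius $r$ about $u$, and put $\Lambda=S\cap[h\le0]$. Then $\Lambda$ has the homotopy type of
$$Y=(U_r(u)\setminus\{u\})\cap[h\le0].$$
A deformation for $h$, run for a short time, moves any compact subset of $Y$ within $Y$ into $U_r(u)\cap[h<0]$. The latter set is contractible by Lemmas 2.1 and 2.3. So $Y$ is nonempty and every sphere in it is null-homotopic. Since $\Lambda$ is triangulable, it is contractible.

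Triangulate the $3$-sphere $S$ with $\Lambda$ as a subcomplex, and let $N$ be a regular neighbourhood of $\Lambda$. It is a compact contractible $3$-manifold, so by duality its boundary is a $2$-sphere. The set $L_{-h}(u)=S\setminus\Lambda$ is acyclic by Alexander duality. It deformation retracts onto the closure of $S\setminus N$, which is simply connected by van Kampen's theorem. Hence $L_{-h}(u)$ is contractible, proving the claim.

Now suppose $|df|(x)>\sigma>0$, so that $|df|\ge\sigma$ on an open neighbourhood $\Omega$ of $x$. For $\tau\in(0,\sigma)$ and $q\in\mathcal Q$, inequality (1) shows that every point of $\Omega$ is Morse regular for the definable function $f-\tau q$. By the claim, every point of $\Omega$ is nonsingular for $-f+\tau q$. Theorem 3.1 gives $|d(-f)|(x)\ge\sigma$. Thus $|d(-f)|\ge|df|$, and we conclude by exchanging $f$ and $-f$. ■

We finish with three examples marking the limits of these theorems.

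**Example 4.6** (no singular points $\not\Rightarrow$ Morse regular) Let $c_k$ be the middle height of the strip $\mathbf R\times[2^{-k-1},2^{-k}]$ in the $(y,z)$-plane, for $k\ge0$. Choose a homeomorphism $H$ of the open upper half-plane that preserves each strip and is the identity outside their interiors. Choose it so that each curve $H^{-1}(\mathbf R\times\{c_k\})$ is folded, crossing the band $|y|\le1$ in exactly three horizontal segments. Let $f$ be the second component of $H$ when $z>0$, and $f=z$ otherwise.

The function $f$ is continuous because $H$ preserves the strips. Every point is nonsingular: off the axis $z=0$ the function is locally a topological coordinate, and on the axis the relevant level set is a half-plane. However, for any $\delta\in(0,1]$ and large $k$, the set $U_\delta(0)\cap[f<c_k]$ meets two components of $U_1(0)\cap[f<c_k]$. So (U) fails and the origin is Morse critical. Without definability, then, the uniformity in Theorem 4.3(i) cannot be dropped.

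**Example 4.7** (regular for $f$ $\not\Rightarrow$ regular for $-f$) Lickorish [13] constructed a compact contractible $4$-manifold $W$, piecewise linearly embedded in $S^4$, whose complement is not simply connected. Realize $W$ as a full subcomplex of a triangulation $\Sigma$ of the boundary of $[-1,1]^5$. The subcomplex $W'$ spanned by the remaining vertices is a deformation retract of the complement. It is therefore acyclic, by Alexander duality, but not contractible.

Let $g:\mathbf R^5\to\mathbf R$ be linear on the cone over each simplex, with value $1$ at the vertices of $W$ and $-1$ at those of $W'$. Only the empty simplex is $0$-flat, so Theorem 4.4 gives
$$|dg|(0)=0<|d(-g)|(0).$$
Adding variables shows that Theorem 4.5(ii) fails for every $n\ge5$.

The example also shows that 'contractible' cannot be weakened to 'acyclic' in Theorem 4.4. Moreover, the homological subdifferential changes sign with the function [15, Lemma 4.12], so it cannot replace $\partial^\pi f$ in Theorem 4.1.

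**Example 4.8** (linear test functions do not suffice) With $g$ as above, define $f(y,z)=g(y)-z^2$ on $\mathbf R^5\times\mathbf R$. By (1), $|df|(0)=0$. We show that nevertheless, for all small $p$, the function $f-\langle p,\cdot\rangle$ has no singular point.

After translating $z$ and subtracting a constant, this function becomes $\tilde g(y)-z^2$, where $\tilde g$ is a linear perturbation of $g$ with the same signs at the vertices of $\Sigma$. Every $y\ne0$ lies in the relative interior of a cone on which $\tilde g$ is linear and nonconstant. Hence all points $(y,z)\neq0$ are deformationally regular, by translation in $y$ or in $z$.

It remains to examine the origin. The homeomorphism $(y,z)\mapsto(y,z|z|)$ carries the set where $\tilde g(y)<z^2$ onto the open cone $O_+\cup O_-$, where
$$O_\pm=\{(y,z):\ \tilde g(y)<\max\{0,\pm z\}\}.$$
Moving in the $z$-direction retracts $O_\pm$ by deformation onto the contractible set $\{\pm z\ge|\tilde g(y)|+1\}$. The intersection $O_+\cap O_-=[\tilde g<0]\times\mathbf R$ has the homotopy type of $W'$. By the van Kampen and Mayer–Vietoris theorems, the cone is simply connected and acyclic, hence contractible. So the origin is nonsingular too.

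By Theorem 4.3(ii), every small linear perturbation of $f$ is Morse regular everywhere, although $f$ has a deformationally critical point. Thus, despite (6), the test functions in Definition 1.3 cannot be restricted to linear ones.

## References

[1] M. Bestvina and N. Brady, *Morse theory and finiteness properties of groups*, Invent. Math. 129 (1997), pp. 445–470.

[2] I. Campa and M. Degiovanni, *Subdifferential calculus and nonsmooth critical point theory*, SIAM J. Optim. 10 (2000), pp. 1020–1048.

[3] J.-N. Corvellec, M. Degiovanni, and M. Marzocchi, *Deformation properties for continuous functionals and critical point theory*, Topol. Methods Nonlinear Anal. 1 (1993), pp. 151–171.

[4] M. Coste, *An Introduction to O-minimal Geometry*, Institut de Recherche Mathématique de Rennes, 1999.

[5] M. Degiovanni and M. Marzocchi, *A critical point theory for nonsmooth functionals*, Ann. Mat. Pura Appl. 167 (1994), pp. 73–100.

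[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] R. Grunert, W. Kühnel, and G. Rote, *PL Morse theory in low dimensions*, arXiv:1912.05054.

[8] A.D. Ioffe and A.S. Lewis, *Critical points of simple functions*, Optimization 57 (2008), pp. 3–16.

[9] A.D. Ioffe and E. Schwartzman, *Metric critical point theory 1: Morse regularity and homotopic stability of a minimum*, J. Math. Pures Appl. 75 (1996), pp. 125–153.

[10] J. Jost and D. Zhang, *Discrete-to-continuous extensions: Lovász extension and Morse theory*, arXiv:2003.06021.

[11] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[12] G. Katriel, *Mountain pass theorems and global homeomorphism theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire 11 (1994), pp. 189–209.

[13] W.B.R. Lickorish, *Knotted contractible 4-manifolds in the 4-sphere*, arXiv:math/0107227.

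[14] E. Michael, *Continuous selections II*, Ann. of Math. 64 (1956), pp. 562–580.

[15] N. Vichery, *Homological differential calculus*, arXiv:1310.4845.
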